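# Counting the implicit equalities of a polyhedron with Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm 1 of Cartis and Gould applies a damped Newton method to the central path equations of a linear program, with the barrier parameter $\mu$ fixed. If the program is primal-dual feasible but has implicit equalities, these equations have no solution, and the algorithm appears to stall. We determine what it does, assuming only that the constraint matrix has full row rank. On every such program the stepsizes satisfy $k\alpha_k\to2$, and if the error $\Phi_k$ is measured in the $l_1$ norm, then $k\Phi_k/(4\mu)$ converges to the number of implicit equalities. With Taylor arcs of order $p$, we have $k\alpha_k\to p+1$ and $\Phi_k\asymp k^{-p}$. No other stepsizes in $[0,1]$ drive the error to zero faster, even by a constant factor. On infeasible programs the stepsizes are summable. If a program with implicit equalities is relaxed by $\delta$ along the initial residual, then Algorithm 1, with its explicit stepsize, needs asymptotically $\frac\pi4\sqrt{\omega/\delta}$ iterations to become feasible, where $\omega$ is determined by the unrelaxed run. We then divide the last term of the fifth-order arc by $1-\alpha$ and adapt the stepsize rule. From any centred, possibly infeasible, starting point, the resulting method drives the error to zero Q-quadratically on every primal-dual feasible linear program. Finally, the $2/k$ law extends to a Nesterov–Todd version of Algorithm 1 on feasible semidefinite programs without a strictly feasible pair, where the count can be fractional.

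## 1 Introduction

### 1.1 Background and motivation

Let (PD) denote the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ together with its dual, where $A\in\mathbb R^{m\times n}$ has full row rank. To initialize interior point methods, Cartis and Gould [3] fix $\mu>0$ and apply a damped Newton method, their Algorithm 1, to

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad (x,s)>0. \tag{1.1}$$

Here $xs$ is the componentwise product and $e$ is the vector of ones. The linesearch reduces the merit function

$$\Phi(v)=\|xs-\mu e\|+\|Ax-b\|+\|A^Ty+s-c\|,\qquad v=(x,y,s).$$

When (PD) is strictly feasible, the stepsizes tend to one and $\Phi$ tends to zero Q-quadratically [3, Theorem 3.5].

A feasible (PD) that is not strictly feasible has *implicit equalities*. We write $\mathcal E_P$ for the indices $i$ such that $x^i=0$ at all primal feasible points, $\mathcal E_D$ for those such that $s^i=0$ at all dual feasible points, and $\mathcal E=\mathcal E_P\cup\mathcal E_D$. If $\mathcal E\neq\emptyset$, then (1.1) has no solution. Two runs on such problems are displayed in [3, Section 5.1]. Both were stopped after 1000 iterations, and they motivate the perturbation scheme, Algorithm 2, of that paper.

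One of these problems has a single primal variable and the other has 1571. Yet their final stepsizes are $1.98\times10^{-3}$ and $2.14\times10^{-3}$. We ask why they agree, and what Algorithm 1 computes when its equations have no solution.

### 1.2 Algorithm 1 without an interior

Theorem 4.4 shows that, for every feasible (PD) with $\mathcal E\ne\emptyset$, every starting point and every norm,

$$k\alpha_k\to2,\qquad \frac{k\,(\mu-x_k^is_k^i)}{4\mu}\to\begin{cases}1,&i\in\mathcal E,\\0,&i\notin\mathcal E.\end{cases}$$

Thus the centrality error marks the implicit equalities, and its $l_1$ norm counts them. The variables outside $\mathcal E$ converge to the central point of the problem from which the implicit equalities have been removed. This is the point that Algorithm 2 was designed to find.

With the explicit stepsize $\alpha_k^Q$ of [3], the three possible states of (PD) give three different behaviours.

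| (PD) | Stepsizes | Reference |
|---|---|---|
| strictly feasible | $\alpha_k=1$ eventually | [3, Theorem 3.5] |
| feasible, not strictly | $\alpha_k\sim2/k$ | Theorem 4.4 |
| infeasible | $\alpha_k\asymp1/k^2$ | Theorem 4.5 |

We analyse Taylor arcs of every order $p$, including the predictor-corrector arc of [3, Section 4]. In the second case the error is of exact order $k^{-p}$. Theorem 4.2 shows that no stepsizes in $[0,1]$ drive it to zero with a better order or a better constant.

### 1.3 Polyhedra with a thin interior

Relaxing such a problem by $\delta$ along the initial residual makes it strictly feasible. Theorem 5.1 shows that Algorithm 1, with stepsize $\alpha_k^Q$, then needs $(1+o(1))\frac\pi4\sqrt{\omega/\delta}$ iterations to become feasible. The constant $\omega$ is a limit along the unrelaxed run. Hence this algorithm can take exponentially many iterations in the size of the data, even under the assumptions of its original analysis.

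### 1.4 Algorithm 3: restoring quadratic convergence

The slow convergence comes from a simple pole of the Newton path at $\alpha=1$. Algorithm 3 builds this pole into the arc. It uses one factorization and five solves per iteration, and no knowledge of $\mathcal E$. Theorem 6.3 shows that, if $x_0s_0=\mu e$, then $\Phi_k\to0$ Q-quadratically for every feasible (PD), whether or not (1.1) is solvable. It also gives an explicit number of iterations after which a threshold test returns $\mathcal E_P$ and $\mathcal E_D$ exactly.

### 1.5 Semidefinite programs

Theorem 7.1 proves $k\alpha_k\to2$ and $k\Phi_k\to4\mu N$, for some $N>0$, on semidefinite programs that are primal-dual feasible but have no strictly feasible pair. It uses the Nesterov–Todd direction, the trace norm and the explicit stepsize. The order $1/k$ therefore does not depend on the singularity degree or on the duality gap. If the dual is strictly feasible, $N$ is the order of vanishing of a determinant, and it need not be an integer.

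### 1.6 Relation to the existing literature

Our iterates follow a weighted version of the surface of analytic centres of Mizuno, Todd and Ye [8], who study its limiting behaviour without assuming an interior point. Haeser, Hinder and Ye [6] show, for convex programs with an unbounded multiplier set, that the multipliers diverge if infeasibility is reduced faster than $\mu$. Im and Wolkowicz [7] examine the ill-conditioning caused by implicit equalities. These are the closest works we know, and the divergence of some variables is to be expected from them. We have not found the stepsize laws, the counting limit or the matching lower bound in the literature.

A relative interior point can also be obtained from an auxiliary linear program [5]. That program can be solved by the homogeneous self-dual method, which has an $O(\sqrt n\log(1/\epsilon))$ iteration bound and converges quadratically [19, 20]. We do not improve that bound. What is new in Algorithm 3 is quadratic convergence on the unsolvable system (1.1) itself. Permenter's geodesic method [12] also takes nonlinear steps at fixed $\mu$, but its analysis needs the central point to exist. For semidefinite programs, Sremac, Woerdeman and Wolkowicz [15, 16] study an exact path that converges to the relative interior, and relate its speed to the singularity degree.

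We borrow several techniques. Rescaling a path to make it analytic at the boundary, and exploiting this in higher-order methods, follows work on the limit $\mu\to0$ [17, 18]. Lemma 6.1 is a variant of the power series estimates in [9]. The orthogonality argument behind (6.6) is standard for infeasible methods [21]. Rational approximants with prescribed poles are known as Padé-type approximants [2].

### 1.7 Outline and notation

Section 2 states the algorithms, and Section 3 describes the Newton path. Sections 4–7 prove the results above. Section 8 compares them with the runs in [3], and Section 9 concludes.

Superscripts denote components and subscripts denote iterations. Products, quotients and powers of vectors are componentwise. We let $L=\ker A$ and $\mathcal B=\{1,\dots,n\}\setminus\mathcal E$, and we write $e_{\mathcal E}$ for the indicator vector of $\mathcal E$. The norms in $\Phi$ are arbitrary unless specified, and $\|\cdot\|_*$ is the dual norm. In Sections 3–6, $C$ denotes a positive constant, independent of $k$, that may change from line to line. The symbol $\asymp$ means equality up to such constants. Arithmetic is exact throughout.

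## 2 The Newton method and its higher-order variants

At an iterate $v_k$ with $(x_k,s_k)>0$, let $w_k=x_ks_k$, $z_k=\mu e-w_k$ and $\Phi_k=\Phi(v_k)$. Define the Newton direction $v^{[1]}$ and the corrections $v^{[j]}$, $j\ge2$, by

$$\begin{aligned}
&Ax^{[1]}=b-Ax_k,&&A^Ty^{[1]}+s^{[1]}=c-A^Ty_k-s_k,&&s_kx^{[1]}+x_ks^{[1]}=z_k,\\
&Ax^{[j]}=0,&&A^Ty^{[j]}+s^{[j]}=0,&&s_kx^{[j]}+x_ks^{[j]}=-\sum_{i=1}^{j-1}x^{[i]}s^{[j-i]}.
\end{aligned}\tag{2.1}$$

These systems share one nonsingular matrix. The *Taylor arc of order* $p\geq1$ is $v_k(\alpha)=v_k+\sum_{j=1}^p\alpha^jv^{[j]}$. Along it, the linear residuals are multiplied by $1-\alpha$, and

$$\mu e-x_k(\alpha)s_k(\alpha)=(1-\alpha)z_k+\alpha^{p+1}h_k(\alpha), \tag{2.2}$$

where

$$h_k(\alpha)=\sum_{l=0}^{p-1}\alpha^lh_{k,l},\qquad h_{k,l}=-\sum_{\substack{i+j=p+1+l\\1\le i,j\le p}}x^{[i]}s^{[j]}.$$

Hence, for $\alpha\in[0,1]$,

$$\Phi(v_k(\alpha))\le Q_k(\alpha):=(1-\alpha)\Phi_k+\sum_{l=0}^{p-1}\alpha^{p+1+l}\|h_{k,l}\|.$$

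**Algorithm $1_p$.** Choose $v_0$ with $(x_0,s_0)>0$, and $\theta\in(0,1)$ with $x_0s_0\ge\theta\mu e$. For $k\ge0$, while $\Phi_k>0$:

*Step 1.* Find the largest $\alpha_k^U\le1$ such that $x_k(\alpha)s_k(\alpha)\ge\theta\mu e$ on $[0,\alpha_k^U]$.

*Step 2.* Let $\alpha_k^Q$ minimize $Q_k$ on $[0,\alpha_k^U]$.

*Step 3.* Take any $\alpha_k\in[0,\alpha_k^U]$ with $\Phi(v_k(\alpha_k))\le Q_k(\alpha_k^Q)$, and set $v_{k+1}=v_k(\alpha_k)$. ◇

For $p=1$, this is Algorithm 1 of [3] with zero tolerance. Step 3 allows both $\alpha_k=\alpha_k^Q$ and an exact linesearch. Since $\Phi_k$ does not increase, the vectors $w_k$ stay in a compact subset of $\mathbb R^n_{++}$. We will bound $\alpha_k^U$ by means of the identity

$$x_k(\alpha)s_k(\alpha)-\theta\mu e=(1-\alpha)(w_k-\theta\mu e)+\alpha(1-\theta)\mu e-\alpha^{p+1}h_k(\alpha). \tag{2.3}$$

Let (PD$_t$) be the problem with data

$$b_t=(1-t)b+tAx_0,\qquad c_t=(1-t)c+t(A^Ty_0+s_0).$$

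Put $\nu_k=\prod_{j<k}(1-\alpha_j)$ and $r_0=\|Ax_0-b\|+\|A^Ty_0+s_0-c\|$. Then $v_k$ is strictly feasible for (PD$_{\nu_k}$), and

$$\Phi_k=\|z_k\|+\nu_kr_0.$$

In particular, if (PD) is not strictly feasible, then $r_0>0$ and every $\alpha_k<1$.

## 3 The Newton path in the absence of an interior

We use two standard facts [13].

**(F1)** Given a subspace $\mathcal M$ and positive vectors $\hat x,\hat s,w$, there is exactly one positive pair $(x,s)$ with $x\in\hat x+\mathcal M$, $s\in\hat s+\mathcal M^\perp$ and $xs=w$.

**(F2)** If (PD) is feasible, it has a feasible point $(\bar x,\bar y,\bar s)$ such that $\bar x$ vanishes exactly on $\mathcal E_P$ and $\bar s$ exactly on $\mathcal E_D$. There are also nonnegative vectors $d\in L$ and $q\in L^\perp$ with supports $\mathcal E_D$ and $\mathcal E_P$, respectively.

Fact (F2) is the Goldman–Tucker strict complementarity theorem, applied once with $c=0$ and once with $b=0$. Since $d^Tq=0$, the sets $\mathcal E_P$ and $\mathcal E_D$ are disjoint. We may therefore define

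$$a^i=1\ \ (i\in\mathcal E_P),\qquad a^i=-1\ \ (i\in\mathcal E_D),\qquad a^i=0\ \ (i\in\mathcal B).$$

For $t\in(0,1]$, the vectors

$$\hat x(t)=tx_0+(1-t)\bar x+d/t,\qquad \hat s(t)=ts_0+(1-t)\bar s+q/t \tag{3.1}$$

are strictly feasible for (PD$_t$). By (F1), for each $w>0$ this problem has a unique strictly feasible point $v(t,w)$ with $xs=w$.

**Lemma 3.1** *Let (PD) be feasible. There are positive real analytic functions $\xi,\sigma$ on a neighbourhood of $[0,1]\times\mathbb R^n_{++}$ such that*

$$x(t,w)=t^{a}\xi(t,w),\qquad s(t,w)=t^{-a}\sigma(t,w),\qquad t\in(0,1].$$

*Moreover, there is a subspace $L_0$ such that $\xi(0,\cdot)$ takes values in a translate of $L_0$, and $\sigma(0,\cdot)$ in a translate of $L_0^\perp$.*

**Proof.** For $t\ne0$, let $\Pi(t)$ be the orthogonal projector onto $L_t=t^{-a}L$, whose orthogonal complement is $t^aL^\perp$. The entries of $\Pi(t)$ are bounded rational functions of $t$. They therefore extend analytically to $t=0$, and $\Pi(0)$ is the orthogonal projector onto some subspace $L_0$.

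By (F2), the components of $\hat\xi(t)=t^{-a}\hat x(t)$ and $\hat\sigma(t)=t^a\hat s(t)$ are polynomials in $t$. They are positive on $[0,1]$, and hence on a slightly larger open interval. In the variables $\xi=t^{-a}x$ and $\sigma=t^as$, the equations for $v(t,w)$ become

$$(I-\Pi(t))(\xi-\hat\xi(t))+\Pi(t)(\sigma-\hat\sigma(t))=0,\qquad \xi\sigma=w.$$

By (F1), they have a unique positive solution for each $t$ in this interval, including $t=0$.

A null vector $(\xi',\sigma')$ of the Jacobian satisfies $\xi'\in L_t$, $\sigma'\in L_t^\perp$ and $\sigma'=-\sigma\xi'/\xi$. Then $0=\xi'^T\sigma'=-\sum_i\sigma^i(\xi'^i)^2/\xi^i$, so the vector is zero. The analytic implicit function theorem completes the proof. □

Let $x_*^{\mathcal B}=\xi^{\mathcal B}(0,\mu e)$ and $s_*^{\mathcal B}=\sigma^{\mathcal B}(0,\mu e)$. Letting $t\to0$ in the equations for $v(t,\mu e)$, and using that subspaces are closed, we obtain

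$$A_{\mathcal B}x_*^{\mathcal B}-b\in\operatorname{range}A_{\mathcal E_D},\qquad (c^{\mathcal B}-s_*^{\mathcal B},\,c^{\mathcal E_D})\in\operatorname{range}[A_{\mathcal B},A_{\mathcal E_D}]^T,\qquad x_*^{\mathcal B}s_*^{\mathcal B}=\mu e.$$

These are the central path equations of the problem in which $x^{\mathcal E_P}$ is deleted and $x^{\mathcal E_D}$ is freed [3, (6.100)–(6.101)]. We call $(x_*^{\mathcal B},s_*^{\mathcal B})$ the *relative centre*.

**Corollary 3.2** *Let (PD) be feasible and $r_0>0$. If $v_k=v(\nu_k,w_k)$ with $\nu_k\in(0,1]$ and $\Phi_k\to0$, then*

$$(x_k^{\mathcal B},s_k^{\mathcal B})=(x_*^{\mathcal B},s_*^{\mathcal B})+O(\Phi_k),\qquad x_k^i\asymp\nu_k^{a^i},\qquad s_k^i\asymp\nu_k^{-a^i}.$$

*For large $k$, the orthogonal projections of $x_k$ onto $\{x:Ax=b,\ x^{\mathcal E_P}=0\}$ and of $s_k$ onto $\{s\in c+L^\perp: s^{\mathcal E_D}=0\}$ give a point in the relative interior of the feasible set of (PD).*

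**Proof.** The estimates follow from Lemma 3.1. The projections move $x_k$ and $s_k$ by $O(\nu_k)$, while the components that must remain positive are bounded away from zero. □

Next we compute the error terms in (2.2). To cover infeasible and thin problems as well, we let the method aim at (PD$_\delta$) from the point $v(t,w)$, where $\delta<t$ may have either sign. With $z=\mu e-w$, the merit value is then $\Phi=\|z\|+(t-\delta)r_0$. The vectors $v^{[j]}$ are the Taylor coefficients of the *Newton path*

$$\alpha\mapsto v\big(t-\alpha(t-\delta),\,w+\alpha z\big),$$

because these coefficients satisfy (2.1). Put $\kappa=(t-\delta)/t$. By Lemma 3.1, the $x$ and $s$ parts of this path are

$$x\,(1-\kappa\alpha)^{a}g(\alpha)\qquad\text{and}\qquad s\,(1-\kappa\alpha)^{-a}f(\alpha), \tag{3.2}$$

where $(x,s)$ belongs to $v(t,w)$, $g(\alpha)=\xi(t-\alpha(t-\delta),w+\alpha z)/\xi(t,w)$, and $f$ is defined likewise from $\sigma$.

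**Lemma 3.3** *Let (PD) be feasible and $r_0>0$. Uniformly for $t\in(0,1]$, $\delta<t$ and $w$ in a compact subset of $\mathbb R^n_{++}$, the Taylor coefficients of $g$ and $f$ satisfy $g_j,f_j=O(\Phi^j)$ for each $j$. The coefficients in (2.2) satisfy*

$$h_0=\kappa^{p+1}we_{\mathcal E}+O\big(\Phi(\kappa+\Phi)^p\big),\qquad h_l=O\big(\Phi(\kappa+\Phi)^{p+l}\big)\quad(l\ge1). \tag{3.3}$$

**Proof.** The coefficients $g_j$ and $f_j$ are homogeneous polynomials of degree $j$ in $(t-\delta,z)$ with bounded coefficients, which proves the first claim.

It follows that $x^{[j]}/x$ and $s^{[j]}/s$ differ by $O(\Phi(\kappa+\Phi)^{j-1})$ from the $j$th coefficients of $(1-\kappa\alpha)^a$ and $(1-\kappa\alpha)^{-a}$. Truncate these two series at degree $p$ and multiply them. The product is $1$ where $a^i=0$, and it is

$$(1-\kappa\alpha)\big(1+\kappa\alpha+\dots+(\kappa\alpha)^p\big)=1-(\kappa\alpha)^{p+1}$$

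where $a^i=\pm1$. This gives (3.3). □

## 4 Convergence analysis for Algorithm $1_p$

### 4.1 A lower bound for arbitrary stepsizes

We begin with a scalar recursion.

**Lemma 4.1** *Let $M>0$, let $0<\varphi_k\to0$, and put $m_k=\min_{\alpha\ge0}\{(1-\alpha)\varphi_k+M\alpha^{p+1}\}$.*

*i) If $\varphi_{k+1}\ge m_k$ for all large $k$, then $\liminf k^p\varphi_k\ge(p+1)^{p+1}M$.*

*ii) If $\varphi_{k+1}\le m_k$ for all large $k$, then $\limsup k^p\varphi_k\le(p+1)^{p+1}M$.*

**Proof.** Write $\varphi_k=(p+1)M\beta_k^p$. The minimum is attained at $\alpha=\beta_k$, and $m_k=\varphi_k(1-p\beta_k/(p+1))$. Thus $1/\beta_{k+1}$ is at most, in case i), or at least, in case ii),

$$\frac1{\beta_k}\Big(1-\frac{p\beta_k}{p+1}\Big)^{-1/p}=\frac1{\beta_k}+\frac1{p+1}+o(1).$$

Summing over $k$ gives both claims. □

In the rest of this section and in Section 5, $M=\mu\|e_{\mathcal E}\|$.

**Theorem 4.2** *Let (PD) be feasible with $\mathcal E\ne\emptyset$. Let $v_{k+1}=v_k(\alpha_k)$ along Taylor arcs of order $p$, with any stepsizes $\alpha_k\in[0,1]$ that keep $(x_k,s_k)$ positive. If $\Phi_k\to0$, then*

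$$\liminf_{k\to\infty}k^p\Phi_k\ge(p+1)^{p+1}M.$$

*Furthermore, either $k^p\Phi_k\to\infty$ or $z_k/\Phi_k\to e_{\mathcal E}/\|e_{\mathcal E}\|$.*

**Proof.** There is no strictly feasible point, so $\nu_k>0$. Lemma 3.3, with $\delta=0$ and $\kappa=1$, gives $h_k(\alpha_k)\to\mu e_{\mathcal E}$. Let $T_k=\sum_{j<k}\alpha_j^{p+1}/\nu_{j+1}$. From (2.2),

$$z_k/\nu_k=z_0+\sum_{j<k}(T_{j+1}-T_j)\,h_j(\alpha_j). \tag{4.1}$$

For any constant $T$, the sequence $\varphi_k=\nu_k(T_k-T)$ satisfies $\varphi_{k+1}=(1-\alpha_k)\varphi_k+\alpha_k^{p+1}$. If it is eventually positive and tends to zero, Lemma 4.1 gives

$$\liminf k^p\varphi_k\ge(p+1)^{p+1}. \tag{4.2}$$

Suppose first that $T_k\to T_\infty<\infty$. Take $T=T_\infty-\eta$ with $\eta>0$. Then $0<\varphi_k\le\eta\nu_k$ for large $k$, and (4.2) gives $\liminf k^p\nu_k\ge(p+1)^{p+1}/\eta$. Since $\eta$ is arbitrary and $\Phi_k\ge r_0\nu_k$, we obtain $k^p\Phi_k\to\infty$.

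Otherwise $T_k\to\infty$, and we take $T=0$. Then (4.1) gives $z_k/\varphi_k\to\mu e_{\mathcal E}$, while $\nu_k/\varphi_k\to0$. Hence $\Phi_k/\varphi_k\to M$, so $\varphi_k\to0$. Both claims now follow, using (4.2). □

### 4.2 The exact asymptotics

We first relate infeasible problems to Section 3. If (PD) is infeasible, the values $\nu\in[0,1]$ for which (PD$_\nu$) is feasible form a projection of a polyhedron. They are thus an interval $[\nu_*,1]$ with $\nu_*>0$. As $A$ has full row rank, strict feasibility is an open condition on $\nu$. Therefore $\nu_*<1$, and (PD$_{\nu_*}$) is feasible but not strictly feasible.

In this case we apply Section 3 with (PD$_{\nu_*}$) in place of (PD). The iterates and the original problem then correspond to

$$t_k=\frac{\nu_k-\nu_*}{1-\nu_*}>0,\qquad\delta=-\frac{\nu_*}{1-\nu_*},\qquad\kappa_k=\frac{\nu_k}{\nu_k-\nu_*}\ge1.$$

For feasible (PD) we set $\nu_*=0$, so that $\kappa_k=1$.

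**Lemma 4.3** *If (PD) is not strictly feasible, then Algorithm $1_p$ satisfies*

$$\alpha_k^U\ge\kappa_k^{-1-1/p}/C,\qquad \Phi_{k+1}\le Q_k(\alpha_k^Q)\le\Phi_k-(\Phi_k/\kappa_k)^{1+1/p}/C. \tag{4.3}$$

**Proof.** Since $\Phi_k\le\Phi_0$ and $\kappa_k\ge1$, (3.3) gives

$$\sum_l\alpha^{p+1+l}\|h_{k,l}\|\le C(\kappa_k\alpha)^{p+1}\qquad\text{for }0\le\alpha\le1/\kappa_k.$$

The bound on $\alpha_k^U$ follows from (2.3). Now let $\alpha=\eta\Phi_k^{1/p}\kappa_k^{-1-1/p}$, where $\eta$ is a sufficiently small constant. Then $\alpha\le\min\{\alpha_k^U,1/\kappa_k\}$ and $Q_k(\alpha)\le(1-\alpha/2)\Phi_k$, which gives the second bound. □

The next theorem shows that Algorithm $1_p$ attains the lower bound of Theorem 4.2.

**Theorem 4.4** *Let (PD) be feasible with $\mathcal E\neq\emptyset$. Then the iterates of Algorithm $1_p$ satisfy*

$$k\alpha_k\to p+1,\qquad k^pz_k\to(p+1)^{p+1}\mu e_{\mathcal E},\qquad k^p\Phi_k\to(p+1)^{p+1}\mu\|e_{\mathcal E}\|.$$

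*Moreover, $\nu_k=k^{-(p+1)+o(1)}$, and $(x_k^{\mathcal B},s_k^{\mathcal B})$ converges to the relative centre with error $O(k^{-p})$. In particular, for $p=1$ and the $l_1$ norm,*

$$\lim_{k\to\infty}\frac{k\Phi_k}{4\mu}=\lim_{k\to\infty}\frac{\Phi_k}{2\mu\alpha_k}=|\mathcal E_P|+|\mathcal E_D|.$$

**Proof.** By (4.3), $\Phi_k\to0$ and $\alpha_k^U\ge1/C$. By (3.3), uniformly for $\alpha\in[0,1]$,

$$h_k(\alpha)=\mu e_{\mathcal E}+o(1),\qquad Q_k(\alpha)=(1-\alpha)\Phi_k+(M+o(1))\alpha^{p+1}.$$

Let $M'>M$. The minimizer of $(1-\alpha)\Phi_k+M'\alpha^{p+1}$ tends to zero, so it eventually lies in $[0,\alpha_k^U]$. Lemma 4.1 ii) therefore applies to $\Phi_k$ with the constant $M'$. Letting $M'\downarrow M$ gives $\limsup k^p\Phi_k\le(p+1)^{p+1}M$. Theorem 4.2 now yields the limits of $k^p\Phi_k$ and $k^pz_k$.

To find the stepsizes, choose $u_k$ with $\|u_k\|_*=1$ and $u_k^Tz_k=\|z_k\|$. Since $z_k/\|z_k\|\to e_{\mathcal E}/\|e_{\mathcal E}\|$, we have $u_k^Te_{\mathcal E}\to\|e_{\mathcal E}\|$. Hence

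$$\Phi_{k+1}\ge u_k^Tz_{k+1}+\nu_{k+1}r_0=(1-\alpha_k)\Phi_k+(M+o(1))\alpha_k^{p+1}.$$

Write $\Phi_k=(p+1)M\beta_k^p$, so that $k\beta_k\to p+1$. For large $k$, we also have $\Phi_{k+1}\le Q_k(\beta_k)$. Combine the two bounds, divide by $M\beta_k^{p+1}$, and put $\lambda_k=\alpha_k/\beta_k$. This gives

$$(1+o(1))\lambda_k^{p+1}-(p+1)\lambda_k+p\le o(1).$$

Thus $\lambda_k$ is bounded. The polynomial $\lambda^{p+1}-(p+1)\lambda+p$ is positive on $[0,\infty)$ except at $\lambda=1$, so $\lambda_k\to1$ and $k\alpha_k\to p+1$.

The remaining claims follow from the definition of $\nu_k$ and Corollary 3.2. □

### 4.3 Infeasible problems

**Theorem 4.5** *Let (PD) be infeasible. Then Algorithm $1_p$ satisfies $\nu_k\to\nu_*$ and $\sum_k\alpha_k<\infty$. If $\alpha_k=\alpha_k^Q$ for all $k$, then*

$$\nu_k-\nu_*\asymp k^{-p},\qquad\alpha_k\asymp k^{-p-1}.$$

**Proof.** We have $\nu_*r_0\le\Phi_k\le\Phi_0$ and $\kappa_k\asymp1/t_k$. Summing (4.3) gives $\sum_kt_k^{1+1/p}<\infty$, so $\nu_k\to\nu_*$. Since $\prod_k(1-\alpha_k)=\nu_*>0$, the stepsizes are summable.

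Now let $\alpha_k=\alpha_k^Q$. From (4.3) and $Q_k(\alpha)\ge(1-\alpha)\Phi_k$, we get $\alpha_k\ge t_k^{1+1/p}/C$. Conversely, $Q_k(\alpha_k)\le\Phi_k$ implies $\alpha_k^p\|h_{k,0}\|\le\Phi_k$, and (3.3) gives $\|h_{k,0}\|\ge\kappa_k^{p+1}/C$ for large $k$. Hence

$$t_k-t_{k+1}\asymp\alpha_k\asymp t_k^{1+1/p}.$$

It follows that $t_{k+1}^{-1/p}-t_k^{-1/p}\asymp1$, and so $t_k\asymp k^{-p}$. □

## 5 The iteration count on a thin polyhedron

In this section, $p=1$, $h_k=h_{k,0}$, and

$$\alpha_k=\alpha_k^Q=\min\{\alpha_k^U,\ \Phi_k/(2\|h_k\|)\}.$$

**Theorem 5.1** *Let (PD) be feasible with $\mathcal E\neq\emptyset$, and apply Algorithm 1 with this stepsize. Then $\omega=\lim k^2\nu_k$ exists and lies in $(0,\infty)$.*

*For $\delta\in(0,1)$, apply the same algorithm, with the same $v_0$, $\mu$ and $\theta$, to the strictly feasible problem (PD$_\delta$). Let $K(\delta)$ be the index of its first feasible iterate. Then*

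$$\lim_{\delta\downarrow0}\sqrt\delta\,K(\delta)=\frac\pi4\sqrt\omega.$$

**Proof.** For the run with parameter $\delta\in[0,1)$, write $v_k=v(t_k,w_k)$ and $\rho_k=t_k-\delta$. Then $\rho_{k+1}=(1-\alpha_k)\rho_k$ and $\kappa_k=\rho_k/(\rho_k+\delta)\le1$. All constants below are independent of $\delta$ and of a sufficiently small parameter $\eta>0$. Lemma 3.3 gives

$$h_k=\kappa_k^2\mu e_{\mathcal E}+O\big(\Phi_k(\kappa_k+\Phi_k)\big). \tag{5.1}$$

In particular, $h_k$ is bounded, and $\alpha_k^U\ge1/C$ by (2.3). Fix $u$ with $\|u\|_*=1$ and $u^Te_{\mathcal E}=\|e_{\mathcal E}\|$. Then $\psi_k=u^Tz_k$ satisfies $\psi_k\le\Phi_k$ and

$$\psi_{k+1}=(1-\alpha_k)\psi_k+\alpha_k^2u^Th_k. \tag{5.2}$$

*An almost conserved quantity.* Call iteration $k$ *slow* if $\alpha_k\le\eta$. At such an iteration $\alpha_k<\alpha_k^U$, so

$$\Phi_k=2\alpha_k\|h_k\|\le C\alpha_k(\kappa_k^2+\Phi_k^2).$$

As $\Phi_k$ is bounded and $\eta$ is small, this implies $\Phi_k\le C\alpha_k\kappa_k^2$. Substituting in (5.1), we obtain

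$$\Phi_k=2M\kappa_k^2\alpha_k(1+O(\alpha_k)),\qquad u^Th_k=\|h_k\|(1+O(\alpha_k)). \tag{5.3}$$

Suppose also that $\psi_k>0$. Then $\Phi_{k+1}\le(1-\alpha_k/2)\Phi_k$, and (5.2) gives $\psi_{k+1}\ge(1-\alpha_k/2-C\alpha_k^2)\psi_k>0$. With $I_k=\psi_k^2/\rho_k$ and $J_k=\Phi_k^2/\rho_k$, it follows that

$$\exp(-C\alpha_k^2)\,I_k\le I_{k+1}\le J_{k+1}\le\exp(C\alpha_k^2)\,J_k. \tag{5.4}$$

For $\delta=0$, Theorem 4.4 shows that all late iterations are slow, that $\sum\alpha_k^2<\infty$, and that $\psi_k/\Phi_k\to1$. By (5.4), $I_k$ and $J_k$ have a common limit $J\in(0,\infty)$. Therefore

$$k^2\nu_k=(k\Phi_k)^2/J_k\to16M^2/J=:\omega.$$

*The initial iterations.* Choose $k_0$ such that, for $\delta=0$,

$$\alpha_{k_0}<\eta,\qquad0<\rho_{k_0}<\eta^4,\qquad\psi_{k_0}>0,\qquad(1-\eta)J<I_{k_0}\le J_{k_0}<(1+\eta)J. \tag{5.5}$$

The stepsize depends continuously on the iterate and on $\delta$. Indeed, divide component $i$ of (2.3) by $\alpha$. The result is positive on $(0,1]$ if $h_k^i\le0$, and strictly decreasing in $\alpha$ otherwise. Hence $\alpha_k^U$ is continuous, and so is $\alpha_k^Q$. Thus (5.5) also holds for all small $\delta>0$.

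*The slow iterations.* For such $\delta$, let $k_1\le\infty$ be the first index after $k_0$ that is not slow. We claim that $I_k$ and $J_k$ equal $(1+O(\eta))J$ for all finite $k$ with $k_0\le k\le k_1$.

Assume inductively that $I_j,J_j\in[J/2,2J]$ for $k_0\le j\le k$, where $k<k_1$. By (5.3),

$$\alpha_j\asymp\rho_j^{1/2}/\kappa_j^2\asymp\rho_j^{1/2}+\delta^2\rho_j^{-3/2}.$$

We also have $\alpha_j\rho_j^{1/2}\le2(\rho_j^{1/2}-\rho_{j+1}^{1/2})$ and $\alpha_j\rho_j^{-3/2}\le\rho_{j+1}^{-3/2}-\rho_j^{-3/2}$. Hence

$$\sum_{j=k_0}^k\alpha_j^2\le C\big(\rho_{k_0}^{1/2}+\delta^2\rho_{k+1}^{-3/2}\big)\le C(\eta^2+\alpha_k)\le C\eta.$$

Now (5.4) and (5.5) prove the claim at $k+1$, and the induction continues because $\eta$ is small.

Since $\sqrt J/(2M)=2/\sqrt\omega$, the claim and (5.3) give

$$\rho_k-\rho_{k+1}=(1+O(\eta))\frac{2}{\sqrt\omega}\,\frac{(\rho_k+\delta)^2}{\sqrt{\rho_k}},\qquad k_0\le k<k_1.$$

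As $\rho_{k+1}\ge(1-\eta)\rho_k$, this can be written

$$\frac{\sqrt\omega}2\int_{\rho_{k+1}}^{\rho_k}\frac{\sqrt\rho\,d\rho}{(\rho+\delta)^2}=1+O(\eta).$$

The integrand is integrable on $(0,\infty)$, so $k_1$ is finite, and

$$\sqrt\delta\,(k_1-k_0)=(1+O(\eta))\frac{\sqrt\omega}2\int_{\rho_{k_1}/\delta}^{\rho_{k_0}/\delta}\frac{\sqrt r\,dr}{(1+r)^2}. \tag{5.6}$$

Keep $\eta$ fixed and let $\delta\to0$. The upper limit of integration tends to infinity. At $k=k_1$, we have $\|h_k\|<\Phi_k/(2\eta)$, while (5.1) gives $\|h_k\|\ge M\kappa_k^2/2-C\Phi_k^2$. Therefore

$$\kappa_{k_1}^2\le C\Phi_{k_1}/\eta\le C\rho_{k_1}^{1/2}/\eta\le C\eta\le1/4.$$

This implies $\rho_{k_1}\le\delta$, and then $\kappa_{k_1}^2\le C\sqrt\delta/\eta\to0$. So the lower limit tends to zero, and the integral in (5.6) tends to $\pi/2$.

*The final iterations.* For $k\ge k_1$, both $\Phi_k$ and $\kappa_k$ are $o(1)$ as $\delta\to0$, uniformly in $k$. Hence $\alpha_k^U=1$ by (5.1) and (2.3).

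If $\alpha_k<1$, then $\Phi_k<2\|h_k\|$, and (5.1) gives $\Phi_k\le C\kappa_k^2$. It follows that $h_k=(\rho_k/\delta)^2(\mu e_{\mathcal E}+o(1))$, so $u^Th_k\ge0$. By (5.2), the positive ratio $\psi_k/\rho_k$ does not decrease before the first unit step. Until that step,

$$\alpha_k\ge\frac{\delta^2\psi_k}{C\rho_k^2}\ge\frac{\delta^2\psi_{k_1}}{C\rho_{k_1}^2}\ge\frac{\alpha_{k_1}}C\ge\frac\eta C,$$

where we used $\psi_{k_1}\ge\Phi_{k_1}/2$. On the other hand, $r_0\rho_k\le\Phi_k\le C\rho_k^2/\delta^2$ shows that $\rho_k\ge\delta^2/C$ at these iterations. Thus $K(\delta)-k_1=O(\eta^{-1}\log(1/\delta))$.

The theorem follows from (5.6) by letting $\delta\to0$ and then $\eta\to0$. □

For fixed rational data and $\delta=2^{-\ell}$, the problem (PD$_\delta$) has size $O(\ell)$, whereas $K(\delta)\asymp2^{\ell/2}$.

## 6 Overcoming the slow convergence by a rational arc

In this section $\|\cdot\|$ is the $l_2$ norm and $\tau=1-\alpha$. We assume $r_0>0$, since otherwise the starting point below already solves (1.1).

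### 6.1 Algorithm 3

We replace the Taylor arc by

$$\tilde v_k(\alpha)=v_k+\sum_{j=1}^4\alpha^jv^{[j]}+\frac{\alpha^5}{1-\alpha}\,v^{[5]}, \tag{6.1}$$

and put $\tilde z_k(\alpha)=\mu e-\tilde x_k(\alpha)\tilde s_k(\alpha)$.

**Algorithm 3.** Choose $v_0$ with $(x_0,s_0)>0$ and $x_0s_0=\mu e$, and let $\nu_0=1$. For $k\ge0$:

*Step 1.* Compute $v^{[1]},\dots,v^{[5]}$ from (2.1).

*Step 2.* Find the largest $\alpha_k\le1-\nu_k/2$ such that

$$\|\tilde z_k(\alpha)\|\le(1-\alpha)\|z_k\|+\tfrac1{10}\mu\alpha(1-\alpha)^2\qquad\text{for all }\alpha\in[0,\alpha_k]. \tag{6.2}$$

*Step 3.* Set $v_{k+1}=\tilde v_k(\alpha_k)$ and $\nu_{k+1}=(1-\alpha_k)\nu_k$. ◇

After squaring and clearing denominators, (6.2) is a polynomial inequality of fixed degree in $\alpha$. By induction, $\|\tilde z_k(\alpha)\|\le\mu/10$ on $[0,\alpha_k]$, so the iterates stay positive by continuity. The linear residuals are still multiplied by $1-\alpha$. Thus, for feasible (PD), we have $v_k=v(\nu_k,w_k)$ with $0.9\mu e\le w_k\le1.1\mu e$.

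### 6.2 The error along the arc

For $w\ge0.9\mu e$, define the norm $|g|_w=\|(w/(0.9\mu))^{1/2}g\|$. It satisfies $|g|_w\ge\|g\|$ and $|gf|_w\le|g|_w|f|_w$.

**Lemma 6.1** *Let $g$ and $f$ be vector power series in $\alpha$ with $g_0=f_0=e$, whose product is affine in $\alpha$. Suppose that $\sum_iw^ig_j^if_j^i=0$ for $j\ge2$, and put $\gamma_j=(|g_j|_w^2+|f_j|_w^2)^{1/2}$. Then $\|g_j\|,\|f_j\|\le\gamma_1^j$ for $1\le j\le5$.*

**Proof.** For $j\ge2$, we have $g_j+f_j=-\sum_{l=1}^{j-1}g_lf_{j-l}$. By orthogonality and the Cauchy–Schwarz inequality,

$$\gamma_j=|g_j+f_j|_w\le\tfrac12\sum_{l=1}^{j-1}\big(|g_l|_w|f_{j-l}|_w+|f_l|_w|g_{j-l}|_w\big)\le\tfrac12\sum_{l=1}^{j-1}\gamma_l\gamma_{j-l}.$$

Hence $\gamma_2,\dots,\gamma_5$ are at most $\frac12\gamma_1^2$, $\frac12\gamma_1^3$, $\frac58\gamma_1^4$ and $\frac78\gamma_1^5$. □

In the next lemma, $a$ may be any vector in $\{-1,0,1\}^n$. We will use $a=0$ for the global analysis, and the vector $a$ of Section 3 for the asymptotic one.

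**Lemma 6.2** *Write the $x$ and $s$ parts of the Newton path at $v_k$ as $x_k\tau^ag(\alpha)$ and $s_k\tau^{-a}f(\alpha)$. Suppose that $\|g_j\|,\|f_j\|\le\zeta^j$ for $1\le j\le5$.*

*i) If $a=0$ and $\zeta\ge1$, then $\alpha_k\ge\zeta^{-6/5}/4$.*

*ii) For any $a$, we have $1-\alpha_k\le\max\{\nu_k/2,\ 3.4\,\zeta\}$.*

**Proof.** Let $G$ and $F$ be the truncations of $g$ and $f$ at degree five. By (6.1), $\tau\tilde v_k(\alpha)$ is the truncation at degree five of $\tau$ times the Newton path. Hence $\tilde x_k(\alpha)=x_k\tau^a(G+\Delta)$, where

$$\Delta^i=\begin{cases}0,&a^i=-1,\\ \alpha^6g_5^i/\tau,&a^i=0,\\ -\alpha^6\big(g_4^i+(\alpha-2)g_5^i\big)/\tau^2,&a^i=1.\end{cases}$$

Likewise $\tilde s_k(\alpha)=s_k\tau^{-a}(F+\Delta')$, where $\Delta'$ is formed from $f$ and $-a$. Since $gf=e+\alpha z_k/w_k$,

$$\varepsilon(\alpha):=\tilde z_k(\alpha)-\tau z_k=-w_k\Big(\sum_{\substack{i+j\ge6\\i,j\le5}}\alpha^{i+j}g_if_j+\Delta F+G\Delta'+\Delta\Delta'\Big). \tag{6.3}$$

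If $\alpha\zeta\le1/2$, the components of $G$ and $F$ are at most $2$ in absolute value, and the sum in (6.3) has norm at most $8.1(\alpha\zeta)^6$. The inequality in (6.2) holds whenever

$$\|\varepsilon(\alpha)\|\le\mu\alpha\tau^2/10. \tag{6.4}$$

For i), let $\alpha\le\zeta^{-6/5}/4$. Then $\tau\ge1/2$ and $\|\Delta\|,\|\Delta'\|\le2(\alpha\zeta)^6$. Thus

$$\|\varepsilon(\alpha)\|\le18\mu(\alpha\zeta)^6\le18\mu\alpha/1024\le\mu\alpha/40,$$

which implies (6.4). Also $\alpha\le1/4\le1-\nu_k/2$.

For ii), we may assume $3.4\zeta\le1$. For $\alpha\in[0,1)$, we have $\|\Delta\|,\|\Delta'\|\le2\alpha^6\zeta^4/\tau^2$. The product $\Delta\Delta'$ vanishes wherever $a^i\ne0$, so $\|\Delta\Delta'\|\le\alpha^{12}\zeta^{10}/\tau^2$. Therefore

$$\|\varepsilon(\alpha)\|\le12\mu\alpha^6\zeta^4/\tau^2. \tag{6.5}$$

Since $3.4^4>120$, (6.4) holds whenever $\tau\ge3.4\zeta$. □

### 6.3 Global and asymptotic convergence

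Choose the vectors in (F2), with $d$ and $q$ scaled so that $d\le x_0$ and $q\le s_0$. Let $R\ge1$ satisfy $\bar x\le Rx_0$ and $\bar s\le Rs_0$. Let $\chi\in(0,1]$ be a lower bound on the nonzero components of $\bar x/x_0$, $\bar s/s_0$, $d/x_0$ and $q/s_0$. The algorithm does not use these quantities.

**Theorem 6.3** *Let (PD) be feasible, and apply Algorithm 3. Then:*

*i) every stepsize satisfies $\alpha_k\ge(nR^3)^{-6/5}/64$;*

*ii) $\Phi_k\to0$ and $\Phi_{k+1}=O(\Phi_k^2)$, and the conclusions of Corollary 3.2 hold;*

*iii) for all $k>128\,(nR^3)^{6/5}\log(5nR^2/\chi)$,*

$$\mathcal E_P=\{i:x_k^i<\sqrt{\nu_k}\,x_0^i\},\qquad\mathcal E_D=\{i:s_k^i<\sqrt{\nu_k}\,s_0^i\}.$$

**Proof.** Let $\hat x$ and $\hat s$ be given by (3.1) with $t=\nu_k$. Since $d^T\bar s=q^T\bar x=d^Tq=0$, we have $\hat x^T\hat s\le(R^2+2)n\mu$. The vectors $x_k-\hat x\in L$ and $s_k-\hat s\in L^\perp$ are orthogonal, so

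$$s_k^T\hat x+x_k^T\hat s=x_k^Ts_k+\hat x^T\hat s\le4.1\,nR^2\mu. \tag{6.6}$$

i) Take $a=0$, so that $g_j=x^{[j]}/x_k$ and $f_j=s^{[j]}/s_k$. By (2.1), Lemma 6.1 applies with $w=w_k$. Put

$$\bar g=\nu_k(x_0-\bar x)/x_k,\qquad\bar f=\nu_k(s_0-\bar s)/s_k.$$

Then $x_k(g_1+\bar g)\in L$ and $s_k(f_1+\bar f)\in L^\perp$. Hence $g_1+\bar g$ and $f_1+\bar f$ are orthogonal in the inner product of $|\cdot|_w$, and their sum is $z_k/w_k+\bar g+\bar f$. Using (6.6),

$$\gamma_1\le|z_k/w_k|_w+2|\bar g|_w+2|\bar f|_w\le\frac{\|z_k\|+2R(s_k^T\hat x+x_k^T\hat s)}{0.9\mu}\le10nR^3.$$

Lemma 6.2 i), with $\zeta=10nR^3$, gives the claim. In particular, $\nu_k\to0$.

ii) Now use the factorization (3.2), with $\delta=0$ and $\kappa=1$. Put $\eta_k=\|z_k\|/\mu\le0.1$. By Lemma 3.1, the coefficients $g_j$ and $f_j$, $j\le5$, differ by $O(\nu_k)$ from those of

$$\xi(0,w_k+\alpha z_k)/\xi(0,w_k)\qquad\text{and}\qquad\sigma(0,w_k+\alpha z_k)/\sigma(0,w_k).$$

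By the last statement of Lemma 3.1, these two series satisfy the hypotheses of Lemma 6.1, and the orthogonality also holds for $j=1$. For them, $\gamma_1=|z_k/w_k|_w\le\eta_k/0.9$.

We may therefore take $\zeta=\eta_k/0.9+O(\nu_k^{1/5})$ in Lemma 6.2 ii), which gives $1-\alpha_k\le4\eta_k+o(1)$. Then (6.2) implies

$$\eta_{k+1}\le5.6\,\eta_k^2+o(1)\le0.56\,\eta_k+o(1).$$

Hence $\eta_k\to0$, and so $\Phi_k\to0$.

By Lemma 3.3, we may also take $\zeta=C\Phi_k$. As $\nu_k\le\Phi_k/r_0$, this gives $1-\alpha_k\le C\Phi_k$. By (6.2),

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\mu(1-\alpha_k)^2/10\le C\Phi_k^2.$$

iii) If $i\notin\mathcal E_P$, then $\hat x^i\ge\chi x_0^i$. From (6.6) and $w_k^i\ge0.9\mu$, we get $x_k^i/x_0^i\ge\chi/(5nR^2)$.

If $i\in\mathcal E_P$, then $\hat s^i\ge\chi\mu/(\nu_kx_0^i)$, and (6.6) gives $x_k^i/x_0^i\le5nR^2\nu_k/\chi$.

The threshold $\sqrt{\nu_k}$ separates these cases once $\sqrt{\nu_k}<\chi/(5nR^2)$. By i), this holds for the stated $k$. The argument for $\mathcal E_D$ is symmetric. □

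For rational data, the vectors in (F2) can be chosen of polynomial size [14]. Taking $x_0=s_0=\sqrt\mu\,e$, with $\mu$ sufficiently large and of polynomial size, then gives $R=1$ and a polynomial bound in iii). For other starting points, $R$ may be large.

## 7 An extension to semidefinite programs

Consider the constraints $\mathcal AX=b$, $\mathcal A^*y+S=C$ and $X,S\succeq0$ on symmetric $n\times n$ matrices. We assume that $\mathcal A$ is surjective and write $L=\ker\mathcal A$. We define (PD$_t$), $\nu_k$ and $r_0$ as before. Let $Y\circ Z=(YZ+ZY)/2$, and let $\|\cdot\|_1$ be the trace norm.

Given $X,S\succ0$, let $P\succ0$ satisfy $PSP=X$, and put $V=P^{-1/2}XP^{-1/2}=P^{1/2}SP^{1/2}$. The Nesterov–Todd direction $(\dot X,\dot y,\dot S)$ [11] removes the linear residuals and satisfies

$$D_X+D_S=\mu V^{-1}-V,\qquad\text{where } D_X=P^{-1/2}\dot XP^{-1/2},\quad D_S=P^{1/2}\dot SP^{1/2}.$$

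With $H=-D_X\circ D_S$, we have

$$(V+\alpha D_X)\circ(V+\alpha D_S)=(1-\alpha)V^2+\alpha\mu I-\alpha^2H. \tag{7.1}$$

The semidefinite version of Algorithm 1 starts from $X_0,S_0\succ0$ with $V_0^2\succeq\theta\mu I$, and uses

$$\Phi_k=\|\mu I-V_k^2\|_1+\nu_kr_0,\qquad\alpha_k=\min\{\alpha_k^U,\ \Phi_k/(2\|H_k\|_1)\}.$$

Here $\alpha_k^U\le1$ is the largest step up to which (7.1) remains $\succeq\theta\mu I$.

Up to that step, both factors in (7.1) are nonsingular, and hence positive definite by continuity. The eigenvalues of their product are real, so they are majorized by those of its symmetric part (7.1) [1, Proposition III.5.3]. Consequently, $V_{k+1}^2\succeq\theta\mu I$ and

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\alpha_k^2\|H_k\|_1. \tag{7.2}$$

If both problems are feasible, then (PD$_t$) is strictly feasible for $t\in(0,1]$. We write $(X(t),S(t))$ for its central point with parameter $\mu$.

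**Theorem 7.1** *Suppose that both semidefinite problems are feasible, but not both strictly feasible. Then the iteration above satisfies*

$$k\alpha_k\to2,\qquad k\Phi_k\to4\mu N$$

*for some $N\in(0,\infty)$. If the dual is strictly feasible, then $N=\lim_{t\downarrow0}\log\det X(t)/\log t$.*

**Proof.** Let $(\bar X,\bar S)$ be feasible, and put $\hat X=tX_0+(1-t)\bar X$ and $\hat S=tS_0+(1-t)\bar S$. As in (6.6), every $(X,S)$ feasible for (PD$_t$) satisfies

$$\langle S,\hat X\rangle+\langle X,\hat S\rangle=\langle X,S\rangle+\langle\hat X,\hat S\rangle. \tag{7.3}$$

By (7.2), $\Phi_k\le\Phi_0$, so $V_k$ and $V_k^{-1}$ are bounded. By (7.3), so are $\nu_kX_k$ and $\nu_kS_k$, and hence also $\nu_kP_k$ and $\nu_kP_k^{-1}$. Define

$$m(t,P)=\min_{Y\in t(X_0-\bar X)+L}\|P^{-1/2}YP^{-1/2}\|_F^2+\min_{Y\in t(S_0-\bar S)+L^\perp}\|P^{1/2}YP^{1/2}\|_F^2.$$

Then $m_k=m(\nu_k,P_k)$ is bounded. Its first term is the squared norm of the component of $D_X$ orthogonal to $P_k^{-1/2}LP_k^{-1/2}$. Its second term is the squared norm of the component of $D_S$ in that subspace. Since $D_X+D_S=O(\Phi_k)$, we obtain $\|D_X\|_F^2=m_k+O(\Phi_k)$ and $H_k=D_X^2+O(\Phi_k)$. Thus

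$$\|H_k\|_1=m_k+O(\Phi_k),\qquad\operatorname{tr}H_k=m_k+O(\Phi_k). \tag{7.4}$$

In particular, $H_k$ is bounded. By (7.1), $\alpha_k^U$ is bounded away from zero, and (7.2) gives $\Phi_k\to0$.

Next we show that $m_k$ converges. The matrix $X(\nu_k)$ minimizes the self-concordant function $\langle S_k,X\rangle/\mu-\log\det X$ subject to $\mathcal AX=b_{\nu_k}$. The Newton decrement at $X_k$ is $\lambda=O(\Phi_k)$. When $\lambda<1$, the distance to the minimizer in the local norm is at most $\lambda/(1-\lambda)$ [10, Theorem 4.1.13]. Together with $V_k\to\sqrt\mu\,I$, this yields

$$(1-o(1))X(\nu_k)\preceq\sqrt\mu\,P_k\preceq(1+o(1))X(\nu_k).$$

Hence $m_k=(1+o(1))\,m(\nu_k,X(\nu_k)/\sqrt\mu)$.

The function $t\mapsto m(t,X(t)/\sqrt\mu)$ is semialgebraic, and so it is monotone for small $t>0$ [4]. It is bounded along $\nu_k$, and therefore has a finite limit $\mu N$. If $N$ were zero, then $D_X,D_S\to0$, and a unit step would eventually give a strictly feasible pair. Thus $N>0$.

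By (7.2), (7.4) and Lemma 4.1, $\limsup k\Phi_k\le4\mu N$. For the reverse inequality, let $\psi_k=n\mu-\langle X_k,S_k\rangle$, so that $|\psi_k|\le\Phi_k$. Taking traces in (7.1) gives

$$\psi_{k+1}=(1-\alpha_k)\psi_k+\alpha_k^2\operatorname{tr}H_k,\qquad\operatorname{tr}H_k\to\mu N.$$

Repeat the proof of Theorem 4.2 with $p=1$ and $\psi_k$ in place of $z_k$. The case $T_\infty<\infty$ is excluded, since it would give $k\Phi_k\to\infty$. Hence $\psi_k/\varphi_k\to\mu N$, and (4.2) gives $\liminf k\psi_k\ge4\mu N$. Thus $k\Phi_k\to4\mu N$, and the stepsize formula gives $k\alpha_k\to2$.

Finally, suppose that $\bar S\succ0$. Write $X=X(t)$, $S=S(t)=\mu X^{-1}$ and $U=tX^{-1/2}X'X^{-1/2}$. At this point the Nesterov–Todd direction is $-t(X',S')$, and $D_X=-D_S=-\sqrt\mu\,U$. Hence $\operatorname{tr}U^2\to N$.

By (7.3), both $X$ and $\langle\bar X,S\rangle$ are bounded as $t\to0$. A bounded semialgebraic function $\phi$ satisfies $t\phi'(t)\to0$, so $tX'\to0$ and $t\langle\bar X,S'\rangle\to0$. The matrices $X-tX'-\bar X\in L$ and $tS'-t(S_0-\bar S)\in L^\perp$ are orthogonal. It follows that

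$$-\mu\operatorname{tr}(U-U^2)=\langle X-tX',\,tS'\rangle\to0.$$

Therefore $t\frac{d}{dt}\log\det X=\operatorname{tr}U\to N$, and l'Hôpital's rule completes the proof. □

**Example.** Take $n=3$, the constraints $X^{11}=0$, $X^{22}=X^{13}$ and $X^{33}=1$, and $C=X_0=S_0=I$, $y_0=0$. The perturbed constraints are $X^{11}=t$, $X^{22}=X^{13}+t$ and $X^{33}=1$. They imply $\det X\le t(t+\sqrt t)$. The order $t^{3/2}$ is attained at $X^{13}=\sqrt t/2$, $X^{12}=X^{23}=0$. Since $\operatorname{tr}X$ is uniformly bounded on these feasible sets, $\det X(t)\asymp t^{3/2}$. Hence $N=3/2$. ◇

## 8 Comparison with the reported numerical experience

We have run no new experiments. The following values are printed in [3, Section 5.1] for iteration $k=1000$, where Theorem 4.4 predicts a stepsize close to $2\times10^{-3}$. The last column is computed from them.

| Problem | $\mu$ | $\alpha_k$ | $\Phi_k$ | $\Phi_k/(2\mu\alpha_k)$ |
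|---|---|---|---|---|
| $x=0,\ x\ge0$ | 1 | $1.98\times10^{-3}$ | $4.0\times10^{-3}$ | 1.0 |
| 25FV47 | 0.22 | $2.14\times10^{-3}$ | $3.7\times10^{-3}$ | 3.9 |

Both stepsizes agree with the prediction, which does not depend on the norm. The first problem has one implicit equality, and [3, Table 8.1] reports four for 25FV47. The last column thus matches the count that Theorem 4.4 gives for the $l_1$ norm.

The second match needs a qualification. The text of [3] says that the $l_\infty$ norm was used, and for that norm the limit is 1. The printed figures suggest that this run measured centrality in the $l_1$ norm, but we have not checked the code.

## 9 Conclusions

On a feasible linear program with implicit equalities, Algorithm 1 converges to the relative centre, and its error identifies and counts those equalities. It does so at the best rate available along Newton directions with stepsizes in $[0,1]$. The same mechanism makes the algorithm exponentially slow on thin polyhedra when the explicit stepsize is used. Taylor arcs of any fixed order remain sublinear, whereas an arc with one prescribed pole restores quadratic convergence without strict feasibility.

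Two questions remain. The iterates of Algorithm 3 are unbounded when $\mathcal E\ne\emptyset$, so its behaviour in floating-point arithmetic needs study. For semidefinite programs, the example in Section 7 shows that the path can have a branch point rather than a pole, and we do not know which arc would restore fast convergence there.
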